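# Stochastic mean-shift clustering need not be reproducible on large samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mean-shift (SMS) moves one randomly chosen point at a time and almost surely ends with a fixed partition of the data. We show that the influence of the random order on this partition need not vanish as the sample grows. For uniform weights and every sufficiently large fixed dimension, we construct an open set of mixture distributions in which two components carry 99% of the mass. On one and the same sample of size $n$, SMS may return these components as two clusters after $O(n\log n)$ steps, or merge them after $\Omega(n^2)$ steps. Both probabilities stay bounded away from zero as $n\to\infty$. Hence the final partition obeys no law of large numbers, and the number of steps is not near-linear, even for independent samples from a fixed smooth density.

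## 1. Introduction

Mean-shift (MS) [1] clusters data by moving each point uphill on a density estimate, and its consistency on large samples has been established [2]. Blurring mean-shift (BMS) [3] recomputes the estimate from the moved points; its convergence is studied in [4, 5]. Both algorithms are deterministic.

Lapidot, Sepulcre and Trigano [6] introduced *stochastic mean-shift* (SMS), a blurring process that updates one uniformly chosen point per step. For smooth kernels they proved that a fixed partition is reached almost surely, and they extended this to random bandwidths in [7]. They argue that random updates improve stability, report linear complexity in experiments with uniform weights, and leave open a high-probability bound on the number of steps. Their partition is a random variable. It is natural to ask whether this randomness disappears when every component of the data contains many points.

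With uniform weights, SMS is the asynchronous Hegselmann–Krause model [8], which converges almost surely [9]. Berenbrink et al. [10] bound its expected convergence time by $O(n^5)$ at fixed precision. Blondel, Hendrickx and Tsitsiklis [11] showed, for synchronous updates, that a single point between two clusters can slowly merge them; see [12] for simulations of such bridges. For the related Deffuant model, Gómez-Serrano, Graham and Le Boudec [13] proved a law of large numbers on bounded time intervals. They discuss the difficulty of exchanging the limits of long time and large population, and note the sensitivity of two clusters placed exactly at the interaction distance. Neither example answers our question. A single point has no mass in the limit, and an exact distance does not survive a perturbation.

In this work we show that the randomness can persist, and can affect almost all of the data. The example is robust: the centres, shapes and weights of its components may be perturbed by an amount that does not depend on $n$. Two small components slowly empty, and the dynamics tunes itself so that they run out together, in the spirit of self-organized criticality [14]. The order in which their last few points are drawn then decides whether a bridge is placed between the two main components. The final merging step is the mechanism of [11]. The self-tuning that produces the bridge is, to our knowledge, new.

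Section 2 recalls the algorithm and describes the mixture. Section 3 states the results and discusses their scope. All proofs are given in the supplementary material.

## 2. Description of the algorithm and of the data

We rescale the bandwidth to $1$ and say that two points *see* each other when their distance is less than $1$. Table 1 collects the notation.

**Table 1.** Main notations.

| Notation | Significance |
|---|---|
| $\Pi$; $T$ | final partition; number of steps needed to reach it |
| $j$; $j'$ | an index in $\{1,2\}$; the other index |
| $z_a$; $w_a$ | centre and weight of component $a$ |
| $m$ | number of points per unit weight, $n/\sum_a w_a$ |
| $n_a$; $\bar x_a$; $V_a$ | current size and mean of group $a$; $\sum_{i\in a}\lVert x_i-\bar x_a\rVert^2$ |
| $L_j$; $L$ | number of light points in module $j$; $L_1+L_2$ |

### 2.1. Reminders on SMS

At each step, an index $i\in[n]$ is drawn uniformly and independently of the past. The point $x_i$ is then replaced by the mean of the points it sees, itself included. The following facts are standard [6, 10].

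**Lemma 1.** *The energy $\mathcal E=\sum_{i<l}\min(1,\|x_i-x_l\|^2)$ never increases. Almost surely the visibility graph is constant from some step on, and it is then a disjoint union of cliques.*

We denote by $T$ the first such step and by $\Pi$ the partition into these cliques.

In the proofs each point is updated at the rings of its own Poisson clock of rate $1$. This gives the same sequence of states, and the number of steps made by time $t$ is Poisson with mean $nt$.

### 2.2. The mixture

Fix $\eta\in(0,1/10)$ and put
$$\varrho=\eta/100,\qquad \delta=1/22,\qquad \theta=1/100 .$$
We choose, in this order, a large even integer $N$, a large integer $K$, a small $\varepsilon>0$ and a large $n$. The integer $N$ does not depend on $\eta$. The symbols $O(\cdot)$ and $c$ involve absolute constants, $o(\cdot)$ refers to $N\to\infty$, and $C_N$ depends on $N$ only.

Let $e_1,e_2,\nu_1,\nu_2$ be orthonormal vectors spanning a subspace $H$, and put
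$$b_1=\tfrac14(\nu_2-e_1),\qquad b_2=\tfrac14(\nu_1+e_1).$$
The mixture has two *light* components, centred at $b_1$ and $b_2$, with weights $\varepsilon$ and $3\varepsilon/4$. All other components are called *anchors*.

Most anchors are arranged in stations. A *station* with centre $p\in H$ and radius $\rho$ consists of anchors at $p\pm\sqrt{1-\rho^2}\,u$, with one unit vector $u$ for each pair. A station with a single anchor uses the sign $+$ only. All the vectors $u$ are orthogonal to each other and to $H$. Thus a point of $H$ sees the anchors of a station exactly when it lies in the *disc* $\{x\in H:\|x-p\|<\rho\}$.

Three anchors of weight $1/20$ lie in $H$, namely two *triggers* and a *switch*:
$$C_j=b_j+(1+15\varepsilon\log N)\nu_j,\qquad Q=b_2-(1+\sqrt\varepsilon)\nu_2 .$$
The stations are listed in Table 2. The construction fits in dimension $d_0=2N+89$.

**Table 2.** The stations, for $j=1,2$.

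| Station | Anchors | Centre | Radius | Weight of each anchor |
|---|---|---|---|---|
| upper $j$ | $N$ | $b_j+(2/5+\omega_j/N)\nu_j$ | $9/20$ | $N^{-3}$ |
| lower $j$ | $N$ | $b_j-(2/5)\nu_j$ | $2/5+N^{-2}$ | $N^{-3}$ |
| ballast $j$ | $2$ | $p_j$ | $1/5$ | $1/2$ |
| sink $E_j$ | $1$ | $b_j+\delta\nu_j$ | $\delta/2$ | $N$ |
| shared | $160$ | $\gamma_1\nu_1+\gamma_2\nu_2$ | $1/2$ | $N^{-3}$ |
| main $B_\pm$ | $2$ | $g=b_2-\nu_2/10+ye_2$ | $\rho_B$ | $N/\varrho$ |

Here $\rho_B^2=1-(1/2+\varrho)^2$ and $y=(\rho_B^2-0.006)^{1/2}$.

The components carrying the index $j$ form *module* $j$. The *height* of $x$ in this module is $\langle x-b_j,\nu_j\rangle$. The *frame* $S_j$ consists of the upper, lower and ballast stations of module $j$, the shared station, and the trigger $C_{j'}$ of the other module. Its weight is $21/20+O(N^{-2})$.

It remains to fix $\gamma_j$, $\omega_j$ and $p_j$. Let
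$$\lambda_{11}=-1,\quad \lambda_{12}=16,\quad \lambda_{21}=15-2\theta,\quad \lambda_{22}=\theta .$$
We require
$$160\left(\gamma_j-\tfrac14\right)=\tfrac{21}{20}\lambda_{jj'},\qquad \sum_{a\in S_j}\langle z_a-b_j,\nu_j\rangle=\tfrac{21}{20}\lambda_{jj},\qquad \sum_{a\in S_j}w_a(z_a-b_j)=0. \tag{1}$$
The first equation gives $\gamma_j\in[0.34,0.36]$. The third expresses $p_j$ as an affine function of $\omega_j$ with slope $-N^{-3}\nu_j$. The second then has a solution $\omega_j=O(1)$, and
$$p_j=b_j-(C_{j'}-b_j)/20+O(N^{-2}).$$

**Definition 1.** A data set of size $n$ is *admissible* if it splits into groups, one for each component $a$, such that group $a$ lies within $\varepsilon^2$ of $z_a$ and has between $(w_a-\varepsilon^2)m$ and $(w_a+\varepsilon^2)m$ points.

Consider any mixture whose components are supported in these balls and whose weights are close enough to the normalized $w_a$. An independent sample from it is admissible with probability tending to $1$. This is the open set of mixtures referred to above, and it contains $C^\infty$ densities. From now on an anchor and its group have the same name.

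## 3. Theoretical results

The mechanism is as follows. The light points of module $j$ gather at the mean of their frame, which slowly retreats while the trigger follows it just out of sight. A light point that is not drawn for a long time is overtaken by the trigger and leaves for the sink. On its way it pushes the frame away from the trigger. This feedback keeps the gap small compared with $L/m$ while $L$ decreases from order $n$ to a constant.

The trigger $C_2$ is pulled forward by the light points of module 1. If module 1 empties first, the remaining points of module 2 can therefore escape their trigger. They drift to the switch, which sends them between $B_-$ and $B_+$.

### 3.1. Motion of the light points and of the anchors

We call the process *tidy* as long as the following two conditions hold:

- **(T1)** every point of each anchor $a$ lies within $\varepsilon^{1/3}$ of $z_a$;
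- **(T2)** no light point sees a point of $Q$.

A light point of module $j$ is *seated* until it first lands farther than $N^{-3}$ from $b_j$. It is then *in transit*. At its third update in transit it is *absorbed*: it ceases to be light and becomes a point of $E_j$. A point in transit is *active* if it sees the whole upper station and no point of the lower station. Let $\beta_j$ be the mean of all points of the frame $S_j$.

**Lemma 2.** *Under (T1), distinct anchors do not see each other. While the process is tidy, the following holds in module $j$.*

1. *A seated point sees all of $S_j$, possibly part of $C_j$, and no other anchor. If it sees no point of $C_j$, its update takes it within $2L/m$ of $\beta_j$. If it sees at least half of $C_j$, its update puts it in transit.*
2. *A point in transit sees no anchor outside $S_j$, $C_j$ and $E_j$, and its height lies in $[0,\delta+o(1)]$. If it sees a point of the lower station, then its height is $O(N^{-2})$ and it sees the whole upper station.*
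3. *At least one of the three updates in transit is made while the point is active. At the third, it sees all of $E_j$ and no other anchor.*

The anchors respond to the light points as follows.

**Lemma 3.** *Let $a$ be an anchor, and stop the process when (T1) fails.*

1. *A point of $a$ that is updated, or a point absorbed by $a$, lands within $2L/n_a$ of $\bar x_a$.*
2. *The sum of the shifts made by the points of $a$ up to time $t$ equals*
$$\int_0^t\sum_{l\ \mathrm{light}}\pi_{al}\,(x_l-\bar x_a)\,du+M_a(t),$$
*where $M_a$ is a martingale and $0\le\pi_{al}\le1$. Moreover $\pi_{al}=0$ if $l$ sees no point of $a$, and $\pi_{al}=1-O(L/n_a)$ if it sees all of them.*
3. *Given the past at time $s$, put $\kappa=C_NL(s)^2/m$. For $t\ge s$ and every stopping time $t'\in[s,t]$,*
$$\mathbb E[V_a(t);\ \text{(T1) holds up to }t]\le e^{-(t-s)}V_a(s)+\kappa,$$
$$\mathbb E V_a(t')\le V_a(s)+\kappa(1+t-s),$$
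$$\mathbb E\sup_{s\le u\le t}\|M_a(u)-M_a(s)\|^2\le 8V_a(s)+\kappa(1+t-s).$$

*These statements remain true when the clocks of the light points are prescribed.*

### 3.2. Clustering and complexity results for SMS

Define the *slack* of a position $x$, the *gap* of module $j$, and its normalized version by
$$\sigma_j(x,t)=m\big(\|x-\bar x_{C_j}(t)\|-1\big),\qquad G_j(t)=\sigma_j(\beta_j(t),t),\qquad A_j=\frac{G_j}{15L_{j'}} .$$
The next proposition expresses the self-tuning: the two modules stay comparable until boundedly many light points remain.

**Proposition 1.** *Let $\xi=1/2000$. For every admissible data set, with probability at least $1/2$, the number $L$ drops below $K$ by time $C_N\log m$, and until then*
$$\tfrac13\le L_2/L_1\le 1-\xi,\qquad \tfrac1{10}\log N\le A_j\le N^{0.99}\quad(j=1,2).$$

We can now state the main result. Its probabilities refer to the order of the updates alone.

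**Theorem 1.** *There is an integer $d_0$ such that, for every $d\ge d_0$ and $\eta\in(0,1/10)$, the mixture of Section 2.2 in $\mathbb R^d$ has the following property for some $c_0>0$. For every large $n$ and every admissible data set of size $n$, each of $B_-$ and $B_+$ contains at least $(1-\eta)n/2$ points, and:*

1. *with probability at least $c_0$, the groups $B_-$ and $B_+$ are two distinct clusters of $\Pi$, and $T\le c_0^{-1}n\log n$;*
2. *with probability at least $c_0$, one cluster of $\Pi$ contains at least $(1-\eta)n$ points, and $T\ge c_0n^2$.*

Let $\Delta(\Pi,\Pi')$ be the fraction of pairs of points that are together in one partition and apart in the other.

**Corollary 1.** *On a large admissible data set, two independent runs satisfy $\Delta\ge 1/2-3\eta$ with probability at least $2c_0^2$. Every partition $\widehat\Pi$ computed from the data alone satisfies $\Delta(\Pi,\widehat\Pi)\ge1/4-2\eta$ with probability at least $c_0$.*

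At the price of a smaller disagreement, the failure can be made typical.

**Corollary 2.** *For every $\zeta>0$ there are $c_1>0$ and an open set of mixtures in $\mathbb R^{d_0}$ such that, on large samples, the following holds with probability at least $1-\zeta$. Two independent runs on the same sample both need at least $c_1n^2$ steps, and their partitions satisfy $\Delta\ge c_1$.*

### 3.3. Consequences for convergence diagnosis

Corollary 2 rules out any general $o(n^2)$ high-probability bound on the number of steps. This remains so if the constant may depend on the dimension, the bandwidth and the density of the data.

The results concern the partition that SMS eventually reaches. In the merging outcome there is a long period during which the anchors move by $O(1/n)$ per $n$ steps. A stopping rule with a fixed tolerance may halt in this period, and we make no claim about runs that are stopped early.

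## 4. Conclusion

We showed that the random order of SMS can decide between one and two large clusters at every large sample size, for an open set of mixtures. The same mixtures require a quadratic number of steps with probability bounded away from zero.

The construction uses uniform weights and compactly supported components. The dimension $d_0$ given by the proof is very large, and $c_0$ is very small. It remains open whether the phenomenon occurs in low dimension, for smooth kernels, or for densities that are positive everywhere.

---

# Supplementary material

An absorbed point receives a new independent clock. Its old clock keeps running without effect. A point is *silent* on an interval if its clock does not ring there.

## Proof of Lemma 1

Let $k_i$ be the number of points seen by $x_i$, and let $v_i$ be its shift vector. The sum of squared distances to these $k_i$ points is smaller at their mean than at $x_i$ by $k_i\|v_i\|^2$. Hence an update of $i$ lowers $\mathcal E$ by at least $\|v_i\|^2$.

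Taking expectations shows that $\sum_i\|v_i\|^2$ is almost surely summable over the steps, so all shift vectors tend to $0$. The points stay in a bounded set, and
$$\sum_ik_i\langle v_i,x_i\rangle=-\sum_{\text{edges }il}\|x_i-x_l\|^2 ,$$
so all edge lengths tend to $0$ as well. Once edges and shifts stay below $1/4$, no edge can appear or disappear, and visibility is transitive. ∎

## Proof of Lemma 2

We first check the geometry at the centres $z_a$. The margins below are much larger than $\varepsilon^{1/3}$.

Two anchors of stations other than the main one are at squared distance at least $3/2$. The squared distances between $C_1$, $C_2$ and $Q$ are at least $11/8$. These three points lie outside every disc, so they see no station. The segment $I=[B_-,B_+]$ has length $1+2\varrho$, and since $y^2>0.74$,
$$I\text{ is at distance more than }1.2\text{ from every other anchor.} \tag{2}$$
This proves the first assertion.

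Now consider $b_j+s\nu_j$ with $0\le s\le\delta+o(1)$. This point has the following properties.

- It lies in the upper, ballast and shared discs, with absolute margins.
- Its squared distance to $C_{j'}$ is $\frac14+\frac9{16}+(\frac14-s)^2+o(1)\le\frac78+o(1)$.
- It lies in the lower disc exactly when $s<N^{-2}$, and in the sink disc exactly when $s>\delta/2$.
- It lies outside the discs of module $j'$, whose centres differ from it by at least $1/2$ in the coordinate $e_1$.
- Its squared distance to $g$ is at least $\rho_B^2+0.004$.

A seated point therefore sees the anchors listed in part 1. If it sees no point of $C_j$, only the light points displace its landing from $\beta_j$, and by at most $2L/m$. If it sees a fraction $\phi$ of $C_j$, it lands within $O(\varepsilon^{1/3})$ of the line $b_j+\mathbb R\nu_j$, at height $\phi/(21+\phi)+O(N^{-2})$. This proves part 1.

The first position in transit is thus close to this line, at a height between $N^{-3}/2$ and $\delta+o(1)$. It sees the ballast and both triggers entirely, and their mean is $b_j+\delta\nu_j+O(N^{-2})$. The other visible points have weight $O(N^{-2})$, apart from those of the sink.

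The second position is therefore within $O(N^{-2})$ of the segment $[b_j+\delta\nu_j,E_j]$. It sees the whole sink and other points of total weight $O(1)$. Moving along this segment toward $E_j$ increases the distance to every other anchor. The third position is within $O(1/N)$ of $E_j$, where only the sink is visible.

If the first position has height at least $\delta/4$, it is active. Otherwise it does not see the sink, so the second position is $b_j+\delta\nu_j+O(N^{-2})$, which is active. Parts 2 and 3 follow. ∎

## Proof of Lemma 3

A point $i$ of $a$ that sees $k_i\ge n_a$ points lands at
$$\bar x_a+\frac1{k_i}\sum_{l\text{ light, seen by }i}(x_l-\bar x_a).$$
By Lemma 2 the same formula holds for an absorbed point. This gives part 1. Summing the shift vectors over $i\in a$ gives part 2, with $\pi_{al}=\sum_{i\in a\text{ seeing }l}1/k_i$.

An update of $i$ changes $V_a$ by at most $-\|x_i-\bar x_a\|^2+4L^2/n_a^2$. The updates therefore give $V_a$ a drift of at most $-V_a+4L^2/n_a$. There are at most $L(s)\le n_a$ absorptions, and each adds at most $4L^2/n_a^2$. Since $n_a\ge m/(2N^3)$, the two bounds on $V_a$ follow.

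The predictable quadratic variation of $M_a$ grows at rate at most $2V_a+8L^2/n_a$, so Doob's inequality gives the last bound. Only the clocks of the anchors were used. ∎

## Proof of Proposition 1

A seated point of module $j$ is *regular* if it has not been updated yet, or saw no point of $C_j$ at its last update. All other light points are *irregular*. Let $Z_j$, $R_j$ and $P_j$ count the points of module $j$ that are irregular, in transit, and active, respectively. Thus $P_j\le R_j\le Z_j$. A seated point is *near* if its slack is less than $125L$, and *far* otherwise.

Put $A_-=\frac1{10}\log N$ and $A_+=18\log N$. Let $\tau$ be the first time $t$ at which $L<K$ or one of the following conditions fails:

- **(H1)** every point of each anchor $a$ lies within $\varepsilon^{2/3}$ of $z_a$;
- **(H2)** $1/3\le L_2/L_1\le1-\xi$;
- **(H3)** $A_-\le A_j\le N^{0.99}$ for $j=1,2$;
- **(H4)** $Z_1+Z_2\le L/\log^4N$, and $L(t)\ge(1-\log^{-4}N)L((t-1)_+)$;
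- **(H5)** $L(t)\le(1-\theta/5)L(t-N)$ if $t\ge N$.

They hold at time $0$, where $L_2/L_1=3/4+o(1)$ and $A_j/\log N\in[1-o(1),4/3+o(1)]$. By (H5), $\tau\le C_N\log m$. We show that with probability at least $1/2$ all five conditions still hold at $\tau$, so that $L(\tau)<K$.

Three remarks are used throughout.

- The process is tidy up to $\tau$. By (H1), the light points of module 2 have height at least $-O(\varepsilon^{2/3})$ and cannot see $Q$. Those of module 1 are far from $Q$.
- By (H2) and (H4), $L_j\ge L/4$, and $L_1$, $L_2$ change by a factor $1+o(1)$ over times up to $\log^3N$.
- One update changes the counts and the gaps by $O(1)$, so the estimates below hold on the closed interval $[0,\tau]$.

**Step 1: fluctuations.** For every integer $s<\tau$ we require the following.

- **(N1)** For each anchor, $V_a(s)\le L(s)^{5/4}$, and $M_a$ oscillates by at most $L(s)^{3/4}$ on $[s,(s+1)\wedge\tau]$. At least half of the points of each trigger ring in $(s,s+1]$.
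- **(N2)** On every subinterval of $[s,(s+1)\wedge\tau]$, the numbers of updates made by transit points and by active points of module $j$ differ from $\int R_j$ and $\int P_j$ by at most $L(s)^{3/4}$.
- **(N3)** Let $U$ be one of the following sets in a module at time $s$: all light points; the points in transit; the far irregular points; the near irregular points; the regular points that rang in $(s-1,s]$. Let $0\le i\le\log^3N$ and $r\in\{0,1,4\}$. The number of points of $U$ that are silent on $(s,s+i]$ and ring at least $r$ times in $(s+i,s+i+1]$ differs from its conditional mean by at most $L(s)^{3/4}$.

By (H5), $\sum_{s<\tau}L(s)^{-1/4}\le C_NK^{-1/4}$ on every trajectory. Since $L\le2\varepsilon m$, we have $\kappa\le L(s)$ in Lemma 3. With (H4), the numbers $v_s=\mathbb E[V_a(s)L(s)^{-5/4};s<\tau]$ therefore satisfy
$$v_0\le L(0)^{-1/4},\qquad v_{s+1}\le\tfrac12v_s+2\,\mathbb E[L(s)^{-1/4};s<\tau].$$
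By Markov's inequality, the bound on $V_a$ ever fails with probability at most $C_NK^{-1/4}$.

When that bound holds at time $s$, Lemma 3 and the inequalities of Doob and Chebyshev bound the conditional probability of any other failure for $s$ by $C_NL(s)^{-1/2}$. For large $K$, all of (N1)–(N3) thus hold with probability at least $1/2$. The rest of the proof is deterministic on this event.

**Step 2: equations of motion.** Put
$$D_1=L_1-L_2,\qquad D_2=\theta(2L_1-L_2).$$
By (H2), $cL\le D_j\le2L_{j'}$. We claim that for $\|x-b_j\|\le N^{-3}$ and $s\le t$,
$$\sigma_j(x,s)-\sigma_j(x,t)\approx\int_s^t\big[15L_{j'}+J_j+O(R_{j'}+L/N)\big]du, \tag{3}$$
$$G_j(t)-G_j(s)\approx\int_s^t\big[\Phi_j-D_j-J_j+O(R_1+R_2+L/N)\big]du . \tag{4}$$
The sign $\approx$ allows an error $L(k)/N$ for each integer interval $[k,k+1]$ that is met. The term $J_j$ lies between $0$ and $21$ times the number of light points of module $j$ that see part of $C_j$. The integrand in (3) is at most $21L$ in absolute value, and
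$$\tfrac N4P_j\le\Phi_j\le\tfrac N2R_j .$$

To prove the claim, apply Lemma 3 and project on $\nu_j$. The direction from $x$ to the trigger is $\nu_j+O(N^{-3})$, and the direction from $\beta_j$ is $\nu_j+O(\varepsilon^{1/3})$. The martingales contribute at most $C_NL^{3/4}$ per unit interval. These errors are within the stated bounds.

A seated point of module $j'$ pulls $C_j$ toward $b_j$. In units of slack, its rate is $20\langle C_j-b_{j'},\nu_j\rangle=15$, up to $O(N^{-3})$. The points of module $j$ lie below $C_j$ and can only pull it in the same direction. This gives (3).

By (1), a seated point of module $j$ moves $m\beta_j$ along $-\nu_j$ at rate $\lambda_{jj}+O(1/N)$. A seated point of module $j'$ does so at rate $\lambda_{jj'}+O(1/N)$, through the shared station. Its possible pull on $C_{j'}$ is negligible, because $\nu_1\perp\nu_2$. Finally,
$$\lambda_{jj}L_j+\lambda_{jj'}L_{j'}-15L_{j'}=-D_j .$$

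A transit point of module $j'$ contributes $O(1)$. A transit point of module $j$ at height $h$ contributes
$$\tfrac{20}{21}N\big[\pi^+(\tfrac25-h)-\pi^-(\tfrac25+h)\big]+O(1),$$
where $\pi^+$ and $\pi^-$ are the averages of $\pi_{al}$ over the upper and lower stations. By Lemma 2 this lies between $-O(1)$ and $N/2$, and it is at least $N/4$ for an active point. This proves (4).

**Step 3: slack determines visibility.** We claim that for $\|x-b_j\|\le N^{-3}$,
$$\begin{aligned}
m(\|x-x_i\|-1)&\ge\sigma_j(x,t)-100L(t)&&\text{for all }i\in C_j,\\
m(\|x-x_i\|-1)&\le\sigma_j(x,t)+100L(t)&&\text{for at least half of them.}
\end{aligned} \tag{5}$$
Let $s$ be the time of the last update of $i$, with $s=0$ if there was none. By Lemma 3, the left side differs from $\sigma_j(x,s)$ by at most $41L(s)$. By (3), (H2) and (H4),
$$\sigma_j(x,s)-\sigma_j(x,t)\ge3\int_s^tL-L(s).$$
If $t-s\ge20$, this exceeds $41L(s)$. Otherwise $L(s)=(1+o(1))L(t)$. The first inequality follows in both cases.

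By (N1), at least half of the points have $t-s\le2$. For them, (3) gives the second inequality.

In particular, a far position does not see the trigger during the next unit of time.

**Step 4: few points are near or irregular.** Suppose a regular point landed, or started, at a time when $A_j\ge A$, where $A\in[A_-,A_+]$. Its slack was then at least $\frac{15}4AL-2L$. By (3) it cannot become near before it has been silent for a time $A/6$.

By (N3), only $O(e^{-A/6}L)$ points have been silent that long at some moment of a given unit interval. A regular point can become irregular only while it is near. Taking $A=A_-$, we see that in each unit interval $O(N^{-1/60}L)$ regular points are near or become irregular.

Now consider a point that is irregular at an integer time $s$.

- If it is in transit and rings four times in $(s,s+1]$, it is absorbed.
- If it is far and rings in $(s,s+1]$, it becomes regular.
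- If it is near and silent until $s+79$, its slack falls below $-100L$. Four rings in $(s+79,s+80]$ then absorb it, by (5) and Lemma 2.

Let $F_j(s)$ count the points of module $j$ that pass from regular to irregular in $(s,s+80]$. By (N3),
$$Z_j(s+80)\le(1-c)Z_j(s)+F_j(s)+O(L^{3/4}). \tag{6}$$
Since $Z_j(0)=0$ and $L$ varies slowly, induction gives at all times
$$Z_j+\#\{\text{near points}\}=O(N^{-1/60}L). \tag{7}$$
Consequently $J_j=o(L)$, and $O(N^{-1/60}L)$ points are absorbed per unit time. So (H4) holds at $\tau$.

**Step 5: lower bound on the gaps.** Suppose that $A_j(t)\le A_-$. By (4) and (7), for $0\le t-s\le\log^2N$,
$$G_j(s)\le G_j(t)+(2+o(1))L_{j'}(t-s+1)-\frac N4\int_s^tP_j. \tag{8}$$
In particular $A_j(s)\le(1+o(1))A_-+(t-s+1)/7$. Comparing with $A_j(0)$ shows that $t\ge3A_-$.

Let $s=\lfloor t-2A_-\rfloor$. By (N3) and (7), at least $L_j/2$ points of module $j$ rang in $(s-1,s]$ and are regular at time $s$. They landed with slack at most $1.3A_-\cdot15L_{j'}$. By (3), the slack of such a point is below $-100L$ if it stays silent until $s+\lceil1.5A_-\rceil$. Four rings in the next unit interval then absorb it.

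By (N3), this happens to at least $ce^{-1.5A_-}L=cN^{-0.15}L$ points. Each of them makes an update while active, so (N2) gives $\int_s^tP_j\ge cN^{-0.15}L$. Then (8) yields
$$G_j(s)\le O(L\log N)-cN^{0.85}L<0,$$
contrary to (H3) at time $s$.

**Step 6: rates of loss.** Let $0\le t-s\le N$ and $\Lambda_j=L_j(s)-L_j(t)$. In this step $L$ stands for $L(s)$. By (4), (7) and (H3),
$$\int_s^t\Phi_j=\int_s^tD_j+o(NL).$$
By Lemma 2, (N2) and (7),
$$\int_s^tP_j\ge\Lambda_j-o(L),\qquad \int_s^tR_j\le3\Lambda_j+o(L).$$
Combining these with the bounds on $\Phi_j$ gives
$$\frac2{3N}\int_s^tD_j-o(L)\le\Lambda_j\le\frac4N\int_s^tD_j+o(L). \tag{9}$$
Thus over a time $\chi N$ each $L_j$ changes by a fraction $O(\chi)+o(1)$.

Fix a small absolute $\chi$ and suppose that (H2) fails at $\tau$. Then $\tau\ge\chi N$, and we apply (9) on $[\tau-\chi N,\tau]$.

- Suppose the ratio $L_2/L_1$ exits at $1/3$. Then $L_1$ loses a fraction at least $0.4\chi$, and $L_2$ at most $0.21\chi$. The ratio has increased, a contradiction.
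- Suppose it exits at $1-\xi$. It is at least $1-2\xi$ on the interval. So $L_1$ loses a fraction at most $0.005\chi$, and $L_2$ at least $0.006\chi$. The ratio has decreased, again a contradiction.

Hence (H2) holds at $\tau$. Moreover $D_2\ge\theta(L_1+L_2)/2$, so (9) gives
$$(1+\theta/3)L(t)\le(1+o(1))L(t-N).$$
Thus (H5) holds at $\tau$.

**Step 7: upper bound on the gaps.** Given $t$, let $s\le t$ be the last integer time with $A_j(s)\le A_+$. It exists because $A_j(0)\le A_+$. By (4), $A_j\ge A_+-1$ on $[s+1,t]$.

From time $s+A_+$ on, the argument of Step 4 applies to module $j$ with $A=A_+-1$, and gives $F_j=O(N^{-3}L)$. By (6), $Z_j=O(N^{-3}L)$ from time $s+\log^2N$ on. From then on $\Phi_j=o(L)$, and $G_j$ decreases at rate at least $cL$.

Before that time, (4) and (7) give
$$G_j\le15A_+L+O(N^{59/60}L\log^2N)\le N^{0.985}L(s).$$
By (9), $L$ changes by a factor $1+o(1)$ over times $o(N)$. Since $G_j$ stays positive, we conclude that
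$$t-s=O(N^{0.985}),\qquad A_j(t)=O(N^{0.985}). \tag{10}$$
Together with Step 5, this shows that (H3) holds at $\tau$.

**Step 8: the anchors stay in place.** By Lemma 3 and (N1), each anchor mean moves by at most $C_NL(s)/m$ during $[s,s+1]$. This includes the effect of absorptions on a sink. By (H5), the total displacement is at most $C_N\varepsilon$. By part 1 of Lemma 3, every anchor point stays within $C_N\varepsilon$ of its centre. So (H1) holds at $\tau$. ∎

## Proof of Theorem 1

The components other than $B_\pm$ have total weight at most $2N+3$. Hence each main group has at least $(1-2\varrho)n/2$ points.

Let $t_1$ be the first integer time before $\tau$ with $L\le2K$ and $A_1\le A_+$. On the event of the previous proof it exists, by (9) and (10). With probability at least $1/2$, the history up to $t_1$ therefore has the following properties:

- (H1)–(H5), (3)–(5), (7) and the conclusion of Step 8 hold up to $t_1$;
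- $L_*:=L(t_1)\in[K,2K]$;
- $V_a(t_1)\le L_*^{5/4}$ for every anchor.

We condition on such a history. It suffices to show that both outcomes have conditional probability bounded below independently of $n$.

We shall prescribe the numbers of rings of the light points in finitely many intervals of total length at most $N+1$. There are at most $2K$ light points, so each prescription has probability at least a constant depending on $N$ and $K$. Given the light clocks, Lemma 3 shows that with probability at least $3/4$ every $M_a$ oscillates by at most $L_*^{3/4}$ during this period, and half of each trigger rings in every unit interval.

On this event the process stays tidy, and (3) and (4) hold with $L_*$ in the error terms. In both prescriptions, no point will enter or leave transit before the last unit interval. The proof of (5) therefore applies until then. During the last interval the slack of a fixed position changes by at most $22L_*$, so (5) holds there with $200L_*$ in place of $100L$.

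**Step 1: the main groups can stay apart.** Prescribe that:

- each far point rings once in $(t_1,t_1+1/N]$;
- there is no other light ring until $t_1+N$;
- every light point rings four times in the next unit interval.

The far points do not see their trigger when they first ring, and the gaps change by $O(L_*)$ in time $1/N$. So at time $t_1+1/N$ every seated point has slack at most $16N^{0.99}L_*$. By (3), its slack at time $t_1+N$ is below $-2NL_*$. By (5) and Lemma 2, the four rings absorb every light point.

The anchors are now mutually invisible cliques, and each stays in its convex hull forever. They form the final partition, which is reached by time $C_N\log m$. Concentration of the Poisson number of steps proves part 1.

**Step 2: module 1 can empty first.** Call *survivors* the far points of module 2 at time $t_1$. By (7) there are $Y=L_2-o(L_*)\ge1$ of them. In this step $L_1$ and $L_2$ denote their values at $t_1$. Put $t_2=t_1+\lceil20\log N\rceil+1$, and prescribe that:

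- each far point rings once in $(t_1,t_1+1/N]$;
- each survivor also rings once in every later integer interval up to $t_2$;
- the other light points have no further ring until $t_2-1$, and ring four times in $(t_2-1,t_2]$.

At time $t_1+1/N$, the seated points of module 1 have slack at most $15L_2\cdot18\log N+O(L_*)$. By (3) this slack decreases at rate at least $(15-o(1))L_2$. At time $t_2-1$ it is therefore below $-L_*\log N$. The same holds for the near points of module 2. So all light points except the survivors are absorbed by time $t_2$.

As long as no survivor sees $C_2$, we have $J_2=o(L_*)$. Equation (4) shows that $G_2$ falls by at most
$$(2\theta+o(1))L_1(t_2-t_1)+O(L_*)\le\tfrac12L_1\log N .$$
By (H3), $G_2(t_1)\ge\frac32L_1\log N$. Hence $G_2\ge\frac12L_*\log N$ throughout. Each survivor rings at least every two units of time, so by (3) and (5) none of them sees $C_2$.

By Lemma 3 and Markov's inequality, we may also require $V_a(t_2)\le L_*^{5/4}$ for all anchors. This costs probability $o(1)$.

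**Step 3: the survivors drift to the switch.** Now let all clocks run freely, and put
$$\sigma_Q=m\big(\|\beta_2-\bar x_Q\|-1\big).$$
At time $t_2$ it equals $(1+o(1))\sqrt\varepsilon\,m$. Let $t_3$ be the first time at which one of the following occurs: $\sigma_Q\le100L_*$; the process ceases to be tidy; a survivor sees $C_2$; or a time $\varepsilon^{0.4}m/Y$ has elapsed.

Over this horizon the term $\kappa(1+t-s)$ in Lemma 3 is at most $Y$. With probability at least $1/2$, the following statements therefore hold.

- Every $M_a$ oscillates by at most $L_*^{3/4}$ on $[t_2,t_3]$.
- $V_a(t_3)\le L_*^{4/3}$ for every anchor.
- From time $t_2+3\log m$ until $t_3$, every point of $Q$ lies within $1/m$ of its mean.

The last statement uses that $Q$ is isolated, so that $V_Q$ is non-increasing and its expectation decays at least like $e^{-(t-t_2)}$.

On this event the anchors move by at most $C_N\varepsilon^{0.4}$, so (T1) persists. By (1), $m\beta_2$ drifts along $-\nu_2$ at rate $(\theta+o(1))Y$, and its total speed is at most $C_NY$. The mean of $C_2$ has no drift, and every updated point of $C_2$ lands on it.

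The directions from $\beta_2$ to the points of $C_2$ are $\nu_2+O(\varepsilon^{1/3})$. By (5) at time $t_2$, all these points therefore remain at distance at least $1+L_*\log N/(3m)$ from $\beta_2$ and from the survivors. So no survivor sees $C_2$.

Likewise $\sigma_Q$ decreases at rate $(\theta+o(1))Y$, up to a total error of $L_*$. The survivors land within $2L_*/m$ of $\beta_2$, so they do not see $Q$ while $\sigma_Q>100L_*$. Thus $t_3$ is the time at which $\sigma_Q$ reaches $100L_*$, and
$$t_3\ge c\sqrt\varepsilon\,m/K. \tag{11}$$

**Step 4: the survivors become a bridge.** Prescribe that the survivors are silent for a time $300L_*/\theta$ after $t_3$. Prescribe also that in the next unit interval they ring in three successive rounds, once each per round. This has probability bounded below independently of $n$. By Lemma 3, with conditional probability at least $1/2$ the martingales again oscillate by at most $L_*^{3/4}$.

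At the end of the silence, $\sigma_Q\le-100L_*$, while the survivors are still at distance at least $1+90L_*/m$ from $Q$. During the next unit interval, the points of $Q$ move by at most $70L_*/m$, by Lemma 3. The three rounds therefore act as follows.

1. Each survivor sees no point of $Q$, and lands within $2L_*/m$ of $\beta_2$.
2. It now sees $S_2$ and all of $Q$, and lands at $b_2-\delta\nu_2+O(N^{-2})$.
3. Its squared distance to $g$ is now $\rho_B^2-0.006+(0.1-\delta)^2+o(1)<\rho_B^2-0.002$. It sees both main groups, of weight $2N/\varrho$, and other points of weight $O(1)$. It lands within $\varrho$ of $g$.

**Step 5: the main groups merge.** Let $\mathcal T$ be the $\varrho$-neighbourhood of the segment $I=[B_-,B_+]$ joining the two main centres. It contains the main groups and the survivors, that is, $n'\ge(1-2\varrho)n$ points. It is convex. By (2), it is invisible to the other anchors, which stay in their convex hulls. The points of $\mathcal T$ therefore evolve on their own from now on.

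Call *central* a point of $\mathcal T$ whose projection on the line of $I$ lies within $1/2-4\varrho$ of $g$. A central point sees all of $\mathcal T$.

Suppose first that the mean of the $n'$ points is always central. Then a survivor is always central, and all $n'$ points end in its cluster.

Otherwise, at some time the mean is not central. All points of $\mathcal T$ lie within $1/2+2\varrho$ of $g$, so their variance at that time is at most
$$(\tfrac12+2\varrho)^2-(\tfrac12-4\varrho)^2\le6\varrho .$$
Their energy is then at most $6\varrho n'^2$, and by Lemma 1 it remains so. If the largest final cluster among them has size $n''$, the final energy is at least $n'(n'-n'')/2$. Hence
$$n''\ge(1-12\varrho)n'\ge(1-\eta)n .$$

In both cases the visibility graph changes after time $t_3$. By (11) and concentration of the Poisson number of steps, $T\ge c_0n^2$, except on an event whose probability tends to $0$ as $n\to\infty$. This proves part 2. ∎

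## Proof of Corollary 1

In outcome 2, the large cluster contains at least $(1-3\eta)n/2$ points of each main group. Outcome 1 separates the two groups. Any partition of the first kind and any of the second are therefore at distance
$$\Delta\ge(1-3\eta)^2/2\ge1/2-3\eta .$$
This proves the first claim. Since $\Delta$ is a metric, $\widehat\Pi$ cannot be within $1/4-2\eta$ of partitions of both kinds, which proves the second. ∎

## Proof of Corollary 2

Take $k$ equally weighted translates of the mixture with $\eta=1/20$, so far apart that their convex hulls do not see each other. With Poisson clocks they evolve independently.

For each translate, with probability at least $c_0^2$ the first run has outcome 1 and the second has outcome 2, with its last change at a time of order at least $n$. The same holds with the runs exchanged. Choose $k$ such that $2(1-c_0^2)^k<\zeta/2$. With probability at least $1-\zeta/2$, both situations occur in some translate.

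The sample is admissible in every translate with probability tending to $1$. The claim follows from the proof of Corollary 1 and concentration of the Poisson number of steps. ∎
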